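\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\sk}{\mathbf{\Omega}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Uniformly Bounded Zero-sum Game Representation\\ of Least Degree for Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Chen and Sinopoli proved that replicator dynamics whose growth rates are polynomials of degree $d+1$ are induced by a skew-symmetric payoff matrix of degree $d$. Their theorem does not bound the matrix, and they asked about robustness and convergence. We show that the matrix can be chosen, still of degree $d$, with all entries bounded on the simplex by $1+3\eu<10$ times the largest payoff difference in the game. The constant depends neither on $d$ nor on the number $n$ of strategies, and the matrix is given by an explicit linear formula that uses $d$. We also treat rules that must return the least possible degree for every input. For $n\geq 3$ and inputs of degree at most $d+1$, the best Lipschitz constant of such a rule is of order $\log(d+2)$, uniformly in $n$, and a single linear integral formula attains this order. Finally, there is a rule on all continuous growth rates that is continuous, obeys the bound $1+3\eu$, and returns the least degree for every polynomial input. For $n\geq3$, no such rule is linear.
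\end{abstract}

\noindent{\bf Keywords:} Replicator dynamics; population games; zero-sum games; polynomial inequalities.

\section{Introduction}
Consider a large population whose members choose among $n\geq2$ strategies. Its state is the vector $x$ of strategy frequencies, a point of the simplex $\Delta:=\{x\in\R^n\mid x_i\geq0,\ \bfo^\top x=1\}$. If strategy $i$ earns $p_i(x)$ at state $x$, the replicator dynamics~\cite{TJ,Sandholm} are
\begin{equation}\label{eq:rep}
\dot x=\diag(x)\,g(x),\qquad g(x):=p(x)-\bigl(x^\top p(x)\bigr)\bfo .
\end{equation}
The vector $g$ of growth rates satisfies $x^\top g(x)=0$ on $\Delta$. A \emph{zero-sum representation} of the dynamics is a skew-symmetric matrix $A(x)$ with $g(x)=A(x)x$. The entry $A_{ij}(x)$ is the amount that strategy $i$ wins from strategy $j$.

Yin, Chen and Sinopoli~\cite[Theorem~1]{YCS} proved that every polynomial $g$ of degree $d+1$ with $x^\top g=0$ on $\Delta$ has a zero-sum representation of degree at most $d$. This is the least degree one can ask for. Their theorem does not say how large the entries of $A$ have to be, and in their conclusion they raise two questions. Is the construction robust to perturbations of the payoffs? Does a convergent sequence of polynomial payoff vectors give a convergent sequence of skew-symmetric polynomial matrices?

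If the degree bound is given up, robustness and convergence are easy to obtain: the matrix of payoff differences $g_i-g_j$ is a representation, of degree $d+1$. The difficulty is to lower the degree by one. This amounts to a polynomial division, and the usual ways of carrying it out produce entries that grow with $d$ (see Example~\ref{ex:cheb}).

In this paper, we show that lowering the degree costs only an absolute constant. Theorem~\ref{thm:main} gives an explicit representation of degree at most $d$, linear in $g$, such that
$$
\max_{x\in\Delta}\max_{i,j}|A_{ij}(x)|\leq(1+3\eu)\max_{x\in\Delta}\max_{i,j}|g_i(x)-g_j(x)|
$$
for all $n$ and $d$. The best constant in such an inequality is at least $2$.

The formula uses the number $d$, which an observer may not know. We therefore also study rules that return the least degree for every input. For $n\geq3$ and inputs of degree at most $d+1$, Theorem~\ref{thm:log} shows that the best Lipschitz constant of such a rule is of order $\log(d+2)$, with absolute constants on both sides. Theorem~\ref{thm:cont} then answers the convergence question with the degree bound in force. Some least-degree rule takes uniformly convergent sequences to uniformly convergent sequences, but for $n\geq3$ no linear one does.

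\paragraph{Literature review.}
The closest work is~\cite{YCS}. A later paper of the same authors~\cite{YCS2} concerns the dynamics generated by constant skew-symmetric matrices. Representations without a degree bound are classical. The matrix $g_i-g_j$ underlies the derivation of~\eqref{eq:rep} from pairwise proportional imitation~\cite{Sandholm}, and a similar skew-symmetric form is used for systems with a first integral~\cite{MQR}.

The algebra behind the degree bound is the exactness of the Koszul complex, and we use its homotopy formula (see, e.g.,~\cite{AFW}) as Lemma~\ref{lem:koszul}. In finite element language, $\sum_i g_i\,dx_i$ is a trimmed polynomial $1$-form, and a representation expands it in Whitney forms with polynomial coefficients. Such expansions and the relations among them are described by Christiansen and Rapetti~\cite{CR}. They also use small homothetic copies of the simplex, as our formula does, in their case to define degrees of freedom. Costabel and McIntosh~\cite{CM} obtain degree-independent bounds for right inverses of a different operator, the exterior derivative, in Sobolev norms on a fixed domain. We know of no earlier bound for the present problem that is uniform in the degree.

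Three further ideas are borrowed. Our logarithmic lower bound follows the pattern of the Faber and Kharshiladze--Lozinski theorems on polynomial projections~\cite{Cheney}. To pass from Lipschitz rules to linear ones, we adapt the averaging argument of Godefroy and Kalton~\cite{GK}. The continuous rule comes from Michael's selection theorem~\cite{Michael}.

Section~\ref{sec:main} presents a motivating example, the results, and a sketch of the proof. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:end} discusses what remains open.

\paragraph{Notation.}
We write $e_1,\ldots,e_n$ for the standard basis of $\R^n$, $\eu$ for Euler's number, and $h_m:=1+\frac12+\cdots+\frac1m$. The Chebyshev polynomials are given by $T_k(\cos\theta)=\cos k\theta$ and $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$, with $U_{-1}=0$.

The \emph{degree} of a function on $\Delta$ is the least degree of a polynomial that agrees with it on $\Delta$. It is $+\infty$ if there is no such polynomial, and $-\infty$ for the zero function. For vectors and matrices we take the largest degree of an entry.

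A \emph{field} is a continuous map $g:\Delta\to\R^n$ with $x^\top g(x)=0$ for all $x\in\Delta$. Let $\G$ be the space of fields, and let $\sk$ be the space of continuous maps from $\Delta$ to the skew-symmetric $n\times n$ matrices. We set
$$
[g]:=\max_{x\in\Delta}\max_{i,j}|g_i(x)-g_j(x)|,\qquad
\|A\|:=\max_{x\in\Delta}\max_{i,j}|A_{ij}(x)|.
$$
In~\eqref{eq:rep} we have $g_i-g_j=p_i-p_j$, so $[g]$ is the largest payoff difference. A field satisfies $g_i=\sum_jx_j(g_i-g_j)$, so $[g]$ lies between $\max_{x,i}|g_i(x)|$ and twice that number. Thus $\G$ and $\sk$ are Banach spaces, and convergence in them is uniform convergence. Their elements of degree at most $m$ form finite-dimensional subspaces $\G_{[m]}$ and $\sk_{[m]}$. Note that $\G_{[0]}=\{0\}$.

We say that $A\in\sk$ \emph{represents} $g$ if $A(x)x=g(x)$ on $\Delta$, and we write $Ax$ for the field $x\mapsto A(x)x$. Finally, we let $Wg:=g\bfo^\top-\bfo g^\top$. For every field $g$,
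\begin{equation}\label{eq:W}
(Wg)x=g,\qquad \|Wg\|=[g],\qquad \deg Wg\leq\deg g .
\end{equation}

\section{Motivating Example and Main Results}\label{sec:main}

\subsection{Motivating Example}
The fields below show that a representation of least degree can be much larger than the payoff differences. They will also be used for the lower bounds.

\begin{example}\label{ex:cheb}
Let $n\geq3$, $\rho:=x_2+x_3$ and $s:=(x_2-x_3)/\rho$. Then $Z_k:=\rho^kT_k(s)$ is a homogeneous polynomial of degree $k$ in $(x_2,x_3)$. For $k\geq1$, define
\begin{equation}\label{eq:gamma}
\gamma_k:=Z_k\,e_1-\frac{x_1}{k}\bigl(\partial_2Z_k\,e_2+\partial_3Z_k\,e_3\bigr).
\end{equation}
By Euler's identity, $x^\top\gamma_k=0$ on $\R^n$, so $\gamma_k\in\G_{[k]}$. From $T_k'=kU_{k-1}$ and $T_k=sU_{k-1}-U_{k-2}$ we get
$$
\tfrac1k\partial_2Z_k=\rho^{k-1}(U_{k-1}-U_{k-2})(s),\qquad
\tfrac1k\partial_3Z_k=-\rho^{k-1}(U_{k-1}+U_{k-2})(s).
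$$
Since $|U_{k-1}|\leq k$ on $[-1,1]$ and $x_1\leq1-\rho$, we have on $\Delta$ that
\begin{equation}\label{eq:gammabound}
|(\gamma_k)_1|\leq\rho^k,\qquad
|(\gamma_k)_i|\leq(2k-1)(1-\rho)\rho^{k-1}\leq1\quad\mbox{for }i=2,3 .
\end{equation}
Hence $[\gamma_k]\leq2$ for all $k$. On the other hand, $|\partial_2Z_k(e_3)|=k(2k-1)$. Consider two ways of representing $\gamma_k$ in degree $k-1$.

\smallskip
\noindent{\it Case 1: Elimination.} Algorithm~1 of~\cite{YCS} starts by solving $Z_k=\sum_{j>1}A_{1j}x_j$, and leaves the choice of solution open. If every monomial divisible by $x_2$ is assigned to $j=2$, then $|A_{12}(e_3)|=k(2k-1)$.

\smallskip
\noindent{\it Case 2: The homotopy formula.} Let $J$ be the Jacobian matrix of~\eqref{eq:gamma}. By Lemma~\ref{lem:koszul} below, $A:=(J-J^\top)/(k+1)$ represents $\gamma_k$. Here $A_{12}=\partial_2Z_k/k$, so $|A_{12}(e_3)|=2k-1$.

\smallskip
In both cases the fields $\gamma_k/\sqrt k$ tend to zero uniformly, while their representations are unbounded.\qed
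\end{example}

\subsection{Main Results}
For $t\in[0,1]$ and $x\in\Delta$, let
$$
x^{(j)}:=(1-t)x+te_j
$$
be the state reached when a fraction $t$ of the population is replaced by players of strategy $j$. For a field $g$, define the matrix $K_tg$ by
\begin{equation}\label{eq:K}
(K_tg)_{ij}(x):=\sum_{k=1}^nx_k\Bigl((g_i-g_k)(x^{(j)})+(g_k-g_j)(x^{(i)})+(g_j-g_i)(x^{(k)})\Bigr).
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $d\geq0$. Define the linear map $R_d:\G\to\sk$ by
\begin{equation}\label{eq:Rd}
R_d\,g:=Wg+c_d\,K_{1/(d+2)}\,g,\qquad c_d:=\Bigl(1+\frac1{d+1}\Bigr)^{d}<\eu .
\end{equation}
Then, for every field $g$:
\begin{enumerate}
\item $R_d\,g$ represents $g$;
\item $\|R_d\,g\|\leq(1+3c_d)[g]\leq(1+3\eu)[g]$;
\item if $\deg g\leq d+1$, then $\deg R_d\,g\leq d$.
\end{enumerate}
Moreover, if $n\geq3$ and $d\geq2$, there is a field $g$ of degree $d+1$ such that $\|A\|\geq2[g]$ for every $A\in\sk_{[d]}$ that represents it.
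\end{theorem}

\begin{remark}
A polynomial identity on $\Delta$ holds on the whole hyperplane $\bfo^\top x=1$, so items~1 and~3 contain~\cite[Theorem~1]{YCS}. Item~2 and linearity give robustness: if each payoff $p_i$ is perturbed by a continuous function bounded by $\varepsilon$, then no entry of $R_d\,g$ moves by more than $19\varepsilon$. The perturbation need not be a polynomial.
\end{remark}

If $\deg g<d+1$, the matrix $R_d\,g$ need not have the least possible degree. A \emph{least-degree rule} on a set $\mathbf X\subseteq\G$ is a map $R:\mathbf X\to\sk$, not necessarily linear, such that
$$
R(g)x=g\quad\mbox{and}\quad\deg R(g)\leq\deg g-1,\qquad\mbox{for all }g\in\mathbf X .
$$
The second condition is void if $g$ is not a polynomial, and it forces $R(0)=0$. The rule is \emph{$L$-Lipschitz} if $\|R(g)-R(g')\|\leq L[g-g']$ for all $g,g'\in\mathbf X$.

\begin{theorem}\label{thm:log}
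The following two items hold:
\begin{enumerate}
\item For $n\geq2$, the formula
\begin{equation}\label{eq:Rstar}
R_*g:=Wg+\int_0^1\frac{1-t}{t}\,K_tg\,dt
\end{equation}
defines a linear least-degree rule on the H\"older continuous fields. For every $d\geq0$ and $g\in\G_{[d+1]}$, it satisfies $\|R_*g\|\leq(6h_{d+1}-2)[g]$.
\item For $n\geq3$ and $d\geq0$, every $L$-Lipschitz least-degree rule on $\G_{[d+1]}$ has $L\geq\frac{\pi}{16}h_{d+1}$.
\end{enumerate}
\end{theorem}

The restriction $n\geq3$ is needed. For $n=2$ we have $K_t=0$, and $R_*=W$ is $1$-Lipschitz.

\begin{theorem}\label{thm:cont}
For every $n\geq2$, there is a continuous least-degree rule $R$ on all of $\G$ with $\|R(g)\|\leq(1+3\eu)[g]$. For $n\geq3$, every linear least-degree rule on the polynomial fields maps some sequence that tends to $0$ to an unbounded sequence.
\end{theorem}

\noindent{\it Sketch of the proof:}
The matrix $Wg$ has the right size, but its degree is too high by one. We correct it by a multiple of $K_tg$. This does not change the dynamics, because $(K_tg)x=0$. The correction is bounded for every $n$, because~\eqref{eq:K} is an average of sums of three payoff differences. The key point is that, for $g$ of degree $m$,
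$$
K_tg=-(m+1)\,t(1-t)^{m-1}\,Wg+\mbox{terms of degree at most }m-1 .
$$
At $t=1/(m+1)$, the number $(m+1)t(1-t)^{m-1}$ exceeds $1/\eu$. A bounded multiple of $K_tg$ therefore cancels the leading part of $Wg$, and this gives $R_d$.

The weight $(1-t)/t$ in~\eqref{eq:Rstar} achieves the same cancellation for all $m$ at once. Its integral diverges, but on $\G_{[d+1]}$ it can be replaced by a quadrature rule of logarithmic mass. For the lower bound, we show that a linear least-degree rule must send $T_k$ to $2U_{k-1}$, up to lower-order terms, along an edge of $\Delta$. We then test it on bounded combinations of the $\gamma_k$. Finally, since the constant in Theorem~\ref{thm:main} does not depend on $d$, the set of least-degree representations varies lower semicontinuously with $g$. This yields the continuous rule.

\section{Proof of the Main Results}\label{sec:proof}
Subsection~\ref{ssec:K} studies $K_t$, and Subsection~\ref{ssec:lower} proves the lower bounds. The three theorems are then derived in Subsections~\ref{ssec:one}--\ref{ssec:three}.

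\subsection{The Correction Term}\label{ssec:K}
The goal of this subsection is the following proposition.

\begin{proposition}\label{prop:K}
Let $g\in\G$ and $t\in[0,1]$. Then:
\begin{enumerate}
\item $K_tg\in\sk$, $(K_tg)x=0$, and $K_0g=0$;
\item $\|K_tg\|\leq3[g]$;
\item if $g\in\G_{[m]}$ with $m\geq1$, then $K_tg+(m+1)\,t(1-t)^{m-1}\,Wg\in\sk_{[m-1]}$.
\end{enumerate}
\end{proposition}

We first put $K_t$ in matrix form. Define $B_tg\in\sk$ and the linear map $\Pi:\sk\to\sk$ by
$$
(B_tg)_{ij}(x):=g_i(x^{(j)})-g_j(x^{(i)}),\qquad \Pi B:=B-W(Bx).
$$

\begin{lemma}\label{lem:Pi}
For all $B\in\sk$ and $g\in\G$,
$$
(\Pi B)x=0,\qquad\Pi Wg=0,\qquad\deg\Pi B\leq\deg B+1,\qquad K_tg=\Pi B_tg .
$$
\end{lemma}

\begin{proof}
Since $Bx$ is a field, the first three statements follow from~\eqref{eq:W}. Using $\sum_kx_k=1$ and skew-symmetry, we have
$$
(\Pi B)_{ij}=B_{ij}-\sum_kB_{ik}x_k+\sum_kB_{jk}x_k=\sum_kx_k\,(B_{ij}+B_{jk}+B_{ki}).
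$$
For $B=B_tg$, grouping the six terms of $B_{ij}+B_{jk}+B_{ki}$ by the point of evaluation gives~\eqref{eq:K}.
\end{proof}

The next lemma is the classical homotopy formula.

\begin{lemma}\label{lem:koszul}
Let $g\in\G_{[m]}$ with $m\geq1$. There is a homogeneous polynomial map $G:\R^n\to\R^n$ of degree $m$ that equals $g$ on $\Delta$. For any such $G$, the Jacobian matrix $J:=(\partial_jG_i)_{i,j}$ satisfies
$$
(J-J^\top)x=(m+1)G .
$$
\end{lemma}

\begin{proof}
Write $g$ as a polynomial of degree at most $m$, and multiply each monomial of degree $\ell$ by $(\bfo^\top x)^{m-\ell}$. This gives $G$. The homogeneous polynomial $x^\top G$ vanishes on $\Delta$, hence on the positive orthant, hence on $\R^n$. Differentiating it gives $J^\top x=-G$. Euler's identity gives $Jx=mG$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Item~1 follows from Lemma~\ref{lem:Pi} and $B_0g=Wg$. For item~2, the points $x^{(j)}$ lie in $\Delta$, so each of the three differences in~\eqref{eq:K} has absolute value at most $[g]$. The weights $x_k$ are nonnegative and sum to $1$.

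For item~3, let $G$ and $J$ be as in Lemma~\ref{lem:koszul}. By Taylor's formula and homogeneity,
$$
g_i(x^{(j)})=G_i\bigl((1-t)x+te_j\bigr)=\sum_{r=0}^m\frac{t^r(1-t)^{m-r}}{r!}\,\partial_j^rG_i(x).
$$
The terms with $r\geq2$ have degree at most $m-2$. Subtracting the same expression with $i$ and $j$ exchanged, we obtain on $\Delta$ that
$$
B_tg=(1-t)^m\,Wg+t(1-t)^{m-1}(J-J^\top)+E,
$$
where $E\in\sk$ has degree at most $m-2$ (so $E=0$ if $m=1$). Now apply $\Pi$. By Lemma~\ref{lem:Pi}, the first term disappears. By Lemma~\ref{lem:koszul}, $\Pi(J-J^\top)=J-J^\top-(m+1)Wg$. Therefore
$$
K_tg+(m+1)\,t(1-t)^{m-1}\,Wg=t(1-t)^{m-1}(J-J^\top)+\Pi E .
$$
Both terms on the right have degree at most $m-1$.
\end{proof}

\subsection{The Lower Bounds}\label{ssec:lower}
Throughout this subsection $n\geq3$, and $\rho$, $Z_k$, $\gamma_k$ are as in Example~\ref{ex:cheb}. We prove the following proposition.

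\begin{proposition}\label{prop:lower}
Let $n\geq3$. Then:
\begin{enumerate}
\item For $m\geq3$, there is a field $g$ of degree $m$ with $[g]\leq1$ such that $\|A\|\geq2$ for every $A\in\sk_{[m-1]}$ that represents it.
\item For $m\geq1$, every $L$-Lipschitz least-degree rule on $\G_{[m]}$ has $L\geq\frac{\pi}{16}h_m$.
\end{enumerate}
\end{proposition}

The proof uses three lemmas. The first isolates a quantity shared by all representations of least degree. For $A\in\sk$ and $s\in[-1,1]$, put
$$
y(s):=\tfrac{1+s}{2}\,e_2+\tfrac{1-s}{2}\,e_3,\qquad u_A(s):=A_{12}(y(s))-A_{13}(y(s)).
$$
The function $u_A$ depends linearly on $A$, and $|u_A|\leq2\|A\|$.

\begin{lemma}\label{lem:edge}
Let $k\geq1$, and let $A\in\sk_{[k-1]}$ represent a field $g$ with $g_1=Z_k$. Then $u_A$ is a polynomial of degree $k-1$ with leading coefficient $2^k$, and
$$
\int_0^\pi u_A(\cos\theta)\sin k\theta\,\sin\theta\,d\theta=\pi .
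$$
\end{lemma}

\begin{proof}
Let $v(s):=A_{12}(y(s))+A_{13}(y(s))$. At $x=y(s)$, the first row of $Ax=g$ reads
$$
v(s)+s\,u_A(s)=2T_k(s).
$$
Both $u_A$ and $v$ have degree at most $k-1$, and $2T_k$ has leading coefficient $2^k$. This proves the first claim. Since $U_{k-1}$ has leading coefficient $2^{k-1}$, the difference $u_A-2U_{k-1}$ is a linear combination of the $U_{j-1}$ with $1\leq j<k$. Thus $u_A(\cos\theta)\sin\theta$ equals $2\sin k\theta$ plus a linear combination of the $\sin j\theta$ with $1\leq j<k$. The integral follows by orthogonality.
\end{proof}

The second lemma supplies the test fields. It uses the classical inequality~\cite{Gronwall}
\begin{equation}\label{eq:sine}
\Bigl|\sum_{k=1}^N\frac{\sin k\alpha}{k}\Bigr|\leq\int_0^\pi\frac{\sin u}{u}\,du<2,\qquad\mbox{for all }N\geq1\mbox{ and }\alpha\in\R .
\end{equation}

\begin{lemma}\label{lem:test}
For all $m\geq1$ and $\theta\in\R$, the field $g^\theta:=\sum_{k=1}^m\frac{\sin k\theta}{k}\,\gamma_k$ satisfies $[g^\theta]\leq4$.
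\end{lemma}

\begin{proof}
It suffices to bound each entry by $2$. Fix $x\in\Delta$ and choose $\varphi$ with $x_2-x_3=\rho\cos\varphi$. Then $Z_k=\rho^k\cos k\varphi$, so
$$
g^\theta_1(x)=\sum_{k=1}^m\rho^ka_k,\qquad a_k:=\frac{\sin k(\theta+\varphi)+\sin k(\theta-\varphi)}{2k}.
$$
By~\eqref{eq:sine}, the partial sums of the $a_k$ are bounded by $2$. The weights $\rho^k$ are nonincreasing and lie in $[0,1]$, so summation by parts gives $|g_1^\theta(x)|\leq2$. For $i=2,3$, estimate~\eqref{eq:gammabound} gives
$$
|g_i^\theta(x)|\leq2\sum_{k=1}^m(1-\rho)\rho^{k-1}\leq2 .
$$
The other entries are zero.
\end{proof}

The third lemma replaces a Lipschitz rule by a linear one. As in~\cite{GK}, we average the derivative over a box. We take sides of very different lengths so that all the degree constraints survive.

\begin{lemma}\label{lem:linear}
Let $R$ be an $L$-Lipschitz least-degree rule on $\G_{[m]}$. Then there are $A_k\in\sk_{[k-1]}$, for $k=1,\ldots,m$, such that $A_k$ represents $\gamma_k$ and
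\begin{equation}\label{eq:lin}
\Bigl\|\sum_{k=1}^mb_kA_k\Bigr\|\leq L\Bigl[\sum_{k=1}^mb_k\gamma_k\Bigr],\qquad\mbox{for all }b\in\R^m .
\end{equation}
\end{lemma}

\begin{proof}
Define $F:\R^m\to\sk_{[m-1]}$ by $F(a):=R(\sum_ka_k\gamma_k)$. It is a Lipschitz map between finite-dimensional spaces, so it is differentiable almost everywhere by Rademacher's theorem. At each point $a$ of differentiability,
$$
\Bigl\|\sum_kb_k\,\partial_kF(a)\Bigr\|\leq L\Bigl[\sum_kb_k\gamma_k\Bigr],\qquad\mbox{for all }b\in\R^m .
$$
For $0<\varepsilon<1$, let $A_k^\varepsilon$ be the average of $\partial_kF$ over the box $\prod_{j=1}^m[0,\varepsilon^j]$. Then the $A_k^\varepsilon$ satisfy~\eqref{eq:lin}. In particular, they are bounded uniformly in $\varepsilon$.

Integrating in $a_k$ first, we see that $A_k^\varepsilon$ is the average, over the other coordinates, of
\begin{equation}\label{eq:quot}
\varepsilon^{-k}\bigl(F(a)|_{a_k=\varepsilon^k}-F(a)|_{a_k=0}\bigr).
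\end{equation}
Each matrix~\eqref{eq:quot} represents $\gamma_k$, and hence so does $A_k^\varepsilon$. If we replace $a_{k+1},\ldots,a_m$ by $0$ in~\eqref{eq:quot}, we obtain an element of $\sk_{[k-1]}$, because $R$ is a least-degree rule. This replacement changes~\eqref{eq:quot} by at most
$$
2L\,\varepsilon^{-k}\sum_{j>k}\varepsilon^j[\gamma_j]\leq4Lm\varepsilon .
$$
Thus $\dist(A_k^\varepsilon,\sk_{[k-1]})\to0$ as $\varepsilon\to0$. Choose a sequence $\varepsilon\to0$ along which all the $A_k^\varepsilon$ converge. The limits $A_k$ have the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For item~1, set
$$
F_\pm:=\pm2Z_{m-1}-\rho Z_{m-2},\qquad g:=Z_m\,e_1-x_1(F_+e_2+F_-e_3).
$$
The recurrence $T_m=2sT_{m-1}-T_{m-2}$ gives $Z_m=x_2F_++x_3F_-$, so $g$ is a field. Its degree is $m$, because $g_1(y(s))=T_m(s)$. Since $m\geq3$ and $|F_\pm|\leq3\rho^{m-1}$, we have
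$$
|g_1|\leq\rho^3,\qquad |g_2|,\,|g_3|\leq3(1-\rho)\rho^2\leq\tfrac49 .
$$
As $\rho^3+3(1-\rho)\rho^2\leq1$ on $[0,1]$, it follows that $[g]\leq1$. Let $A\in\sk_{[m-1]}$ represent $g$. By Chebyshev's theorem~\cite{Cheney}, a monic polynomial of degree $m-1$ has maximum modulus at least $2^{2-m}$ on $[-1,1]$. Lemma~\ref{lem:edge} then gives $2\|A\|\geq\max|u_A|\geq2^m\cdot2^{2-m}=4$.

For item~2, take the $A_k$ from Lemma~\ref{lem:linear} and let $A^\theta:=\sum_{k=1}^m\frac{\sin k\theta}{k}A_k$. By~\eqref{eq:lin} and Lemma~\ref{lem:test}, $\|A^\theta\|\leq4L$. Applying Lemma~\ref{lem:edge} to each $A_k$, we conclude that
\[
\pi h_m=\sum_{k=1}^m\frac1k\int_0^\pi u_{A_k}(\cos\theta)\sin k\theta\,\sin\theta\,d\theta
=\int_0^\pi u_{A^\theta}(\cos\theta)\sin\theta\,d\theta\leq16L .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:one}
Items~1 and~2 follow from~\eqref{eq:W} and the first two items of Proposition~\ref{prop:K}. For item~3, let $m:=d+1$ and $t:=1/(d+2)$. Then
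$$
(m+1)\,t(1-t)^{m-1}=\Bigl(\frac{d+1}{d+2}\Bigr)^d=\frac1{c_d}.
$$
By item~3 of Proposition~\ref{prop:K}, every $g\in\G_{[d+1]}$ satisfies
$$
R_d\,g=c_d\bigl(K_tg+c_d^{-1}Wg\bigr)\in\sk_{[d]} .
$$
The last assertion of the theorem is item~1 of Proposition~\ref{prop:lower}.\qed

\medskip
Algorithm~\ref{alg:main} evaluates $R_d\,g$ at a given state through Lemma~\ref{lem:Pi}. Once $c_d$ is known, it needs $n+1$ evaluations of $g$ and $O(n^2)$ arithmetic operations. It does not use the coefficients of $g$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a field $g$, an integer $d\geq0$, and a state $x\in\Delta$}
Form the matrix $M$ whose $j$th column is $g\bigl(\frac{(d+1)x+e_j}{d+2}\bigr)$\;
Set $B\gets c_d\,(M-M^\top)$\;
Set $r\gets g(x)-Bx$\;
\KwOut{$(R_d\,g)(x)=B+r\bfo^\top-\bfo r^\top$}
\caption{Evaluation of the bounded representation}
\label{alg:main}
\end{algorithm}

\begin{example}
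Let $n=3$, $d=1$ and $g=(x_2x_3,\,-x_1x_3,\,0)$. For $(i,j,k)=(1,2,3)$, the sum of the three differences in~\eqref{eq:K} is $t(1-t)(2x_3-x_1-x_2)$. With $t=\frac13$ and $c_1=\frac32$, the matrix $A=R_1g$ has
$$
A_{12}=x_3(x_1+x_2)+\tfrac13x_3(2x_3-x_1-x_2)=\tfrac23x_3\quad\mbox{on }\Delta .
$$
In the same way, $A_{23}=-\frac13x_1$ and $A_{31}=-\frac13x_2$. The quadratic terms have cancelled, and $Ax=g$.\qed
\end{example}

\subsection{Proof of Theorem~\ref{thm:log}}\label{ssec:two}
Item~2 is item~2 of Proposition~\ref{prop:lower}, with $m=d+1$. We prove item~1 in three steps.

\smallskip
\noindent{\it Step 1: Convergence.} Suppose that $|g_i(x)-g_i(x')|\leq M\|x-x'\|_\infty^\alpha$ on $\Delta$ for all $i$, where $\alpha>0$. Since $K_0g=0$ and $\|x^{(j)}-x\|_\infty\leq t$, formula~\eqref{eq:K} gives $\|K_tg\|\leq6Mt^\alpha$. The map $t\mapsto K_tg$ is continuous, so the integral in~\eqref{eq:Rstar} converges absolutely in $\sk$. Thus $R_*$ is well defined and linear. By~\eqref{eq:W} and item~1 of Proposition~\ref{prop:K}, $R_*g$ represents $g$.

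\smallskip
\noindent{\it Step 2: Degree.} Let $g$ be a nonzero polynomial field, of degree $m\geq1$. Since $(m+1)\int_0^1(1-t)^m\,dt=1$, we can write
$$
R_*g=\int_0^1\frac{1-t}{t}\Bigl(K_tg+(m+1)\,t(1-t)^{m-1}\,Wg\Bigr)dt .
$$
By item~3 of Proposition~\ref{prop:K}, the integrand lies in the closed subspace $\sk_{[m-1]}$. Hence so does $R_*g$.

\smallskip
\noindent{\it Step 3: Size.} Let $g\in\G_{[m]}$, where now $m:=d+1$. For fixed $x$, each entry of $K_tg(x)$ is a polynomial in $t$ of degree at most $m$ that vanishes at $t=0$. So the integrand in~\eqref{eq:Rstar} is a polynomial in $t$ of degree at most $m$. With the nodes $t_\ell$ and weights $w_\ell$ of Lemma~\ref{lem:gauss} in Appendix~\ref{app:gauss},
$$
R_*g=Wg+\sum_{\ell=1}^mw_\ell\,\frac{1-t_\ell}{t_\ell}\,K_{t_\ell}\,g .
$$
The coefficients are positive and sum to $2h_m-1$. Item~2 of Proposition~\ref{prop:K} now gives
$$
\|R_*g\|\leq\bigl(1+3(2h_m-1)\bigr)[g]=(6h_m-2)[g].
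$$
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:cont}}\label{ssec:three}
Let $n\geq3$. By item~2 of Theorem~\ref{thm:log}, a linear least-degree rule $R$ on the polynomial fields has operator norm at least $\frac{\pi}{16}h_m$ on $\G_{[m]}$. So there are $g^{m}\in\G_{[m]}$ with $[g^{m}]=h_m^{-1/2}\to0$ and $\|Rg^{m}\|\geq\frac{\pi}{16}h_m^{1/2}\to\infty$. This proves the second assertion.

For the first assertion, we use the following case of Michael's theorem~\cite[Theorem~$3.2''$]{Michael}. Let $X$ be a metric space and $Y$ a Banach space, and let $\Phi(g)\subseteq Y$ be nonempty, closed and convex for each $g\in X$. Suppose that $\Phi$ is lower semicontinuous, that is,
\begin{equation}\label{eq:lsc}
\dist(A,\Phi(g^k))\to0\quad\mbox{whenever }g^k\to g\mbox{ in }X\mbox{ and }A\in\Phi(g).
\end{equation}
Then there is a continuous map $R:X\to Y$ with $R(g)\in\Phi(g)$ for all $g$.

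Let $n\geq2$, $C:=1+3\eu$, $X:=\G\setminus\{0\}$ and $Y:=\sk$. Define
$$
\Phi(g):=\{A\in\sk\mid Ax=g,\ \deg A\leq\deg g-1,\ \|A\|\leq C[g]\}.
$$
This set is closed and convex. Put $R_\infty:=W$. By Theorem~\ref{thm:main} and~\eqref{eq:W}, $\Phi(g)$ contains $R_{\deg g-1}\,g$, whose norm is strictly less than $C[g]$. By convexity, the elements of norm strictly less than $C[g]$ are dense in $\Phi(g)$. It therefore suffices to check~\eqref{eq:lsc} for such an element $A$.

Take any $\varepsilon>0$ with $\|A\|+(1+2C)\varepsilon<C[g]$. There are an integer $\ell$ and a matrix $P\in\sk_{[\ell]}$ such that
$$
0\leq\ell<\deg g\quad\mbox{and}\quad\|P-A\|\leq\varepsilon .
$$
Indeed, if $g$ is a polynomial, take $P:=A$ and $\ell:=\deg g-1$. Otherwise, apply the Weierstrass approximation theorem to the entries of $A$ above the diagonal.

The subspace $\G_{[\ell]}$ is closed and does not contain $g$. So $m_k:=\deg g^k\geq\ell+1$ for all large $k$, where $m_k=\infty$ is allowed. For these $k$, the field $g^k-Px$ has degree at most $m_k$. By Theorem~\ref{thm:main} and~\eqref{eq:W}, the matrix
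$$
A^k:=P+R_{m_k-1}(g^k-Px)
$$
represents $g^k$ and has degree at most $m_k-1$. Since $[g-Px]=[(A-P)x]\leq2\varepsilon$, we also have
$$
\|A^k-A\|\leq\varepsilon+C[g^k-Px]\leq(1+2C)\varepsilon+C[g^k-g].
$$
By the choice of $\varepsilon$, it follows that $\|A^k\|\leq C[g^k]$, and hence $A^k\in\Phi(g^k)$, for all large $k$. Thus
$$
\limsup_{k\to\infty}\dist(A,\Phi(g^k))\leq(1+2C)\varepsilon .
$$
Letting $\varepsilon\to0$ proves~\eqref{eq:lsc}.

Michael's theorem now gives a continuous least-degree rule $R$ on $\G\setminus\{0\}$ with $\|R(g)\|\leq C[g]$. By this bound, setting $R(0):=0$ extends it continuously to $\G$.\qed

\section{Conclusion and Outlook}\label{sec:end}
Every polynomial replicator dynamics is induced by a zero-sum game of least degree whose stakes are at most $1+3\eu$ times the largest payoff difference, whatever the degree and the number of strategies. If the degree is given, the game is obtained linearly from $n+1$ payoff evaluations per state. If one rule must serve all degrees up to $d+1$, then for $n\geq3$ its best possible Lipschitz constant is of order $\log(d+2)$. A continuous rule with the absolute bound exists nonetheless.

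Two questions remain. The best absolute constant in Theorem~\ref{thm:main} lies between $2$ and $1+3\eu$, and we have not determined it. Also, the rule in Theorem~\ref{thm:cont} is not explicit. For $n\geq3$ it cannot be Lipschitz, and we do not know whether it can be chosen uniformly continuous on bounded sets.

\appendix
\section{A Quadrature Rule of Logarithmic Mass}\label{app:gauss}
The following lemma is a consequence of standard facts on Gauss--Legendre quadrature, for which see~\cite{Szego}.

\begin{lemma}\label{lem:gauss}
For every $m\geq1$, there are $t_1,\ldots,t_m\in(0,1)$ and $w_1,\ldots,w_m>0$ such that $\int_0^1q(t)\,dt=\sum_\ell w_\ell\,q(t_\ell)$ for all polynomials $q$ of degree at most $2m-1$, and
$$
\sum_{\ell=1}^mw_\ell\,\frac{1-t_\ell}{t_\ell}=2h_m-1 .
$$
\end{lemma}

\begin{proof}
Let $P_k$ be the Legendre polynomials, normalized by $P_k(1)=1$. Take the $m$-point Gauss rule on $[0,1]$. Its nodes are the zeros of $P_m(1-2t)$, which lie in $(0,1)$. Its weights are positive, and it is exact up to degree $2m-1$.

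The polynomial $q(t):=(1-P_m(1-2t))/t$ has degree $m-1$ and satisfies $q(t_\ell)=1/t_\ell$. Hence
$$
\sum_{\ell=1}^m\frac{w_\ell}{t_\ell}=\int_{-1}^1\frac{1-P_m(u)}{1-u}\,du=\sum_{k=0}^{m-1}\int_{-1}^1\frac{P_k(u)-P_{k+1}(u)}{1-u}\,du .
$$
By the Christoffel--Darboux formula, the $k$th integrand equals $\frac1{k+1}\sum_{j=0}^k(2j+1)P_j(u)$, whose integral is $\frac2{k+1}$. So $\sum_\ell w_\ell/t_\ell=2h_m$. Subtracting $\sum_\ell w_\ell=1$ finishes the proof.
\end{proof}

\end{document}
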